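\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\rP{\mathbb{P}}
\def\argmax{\mathop{\rm arg\, max}}
\def\bxi{{\boldsymbol \xi}}
\def\bgamma{{\boldsymbol \gamma}}
\def\bGamma{{\boldsymbol \Gamma}}
\def\bu{{\bf u}}
\def\by{{\bf y}}
\def\rB{{\mathsf{B}}}
\def\reg{{\mathsf{reg}}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Regularized Stochastic Teams Without Duality or Fixed Point Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Saldi's theorem on stochastic teams with finite observation and action spaces and strongly convex regularizers: under a spectral radius condition, the best response iterates converge to a unique fixed point, which is the optimal regularized policy. The proof starts from a maximizer of the reward and uses one quadratic growth inequality. Under the same condition, a few more lines give the convergence of the asynchronous algorithm, provided that all agents keep computing and communicating, and the extension to Borel observation spaces with absolutely continuous channels.
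\end{abstract}

\begin{IEEEkeywords}
Stochastic teams, regularization, best response, asynchronous iteration.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

A team, in the sense of Marschak \cite{mar55} and Radner \cite{rad62}, is a group of agents who share a reward but not their observations. Witsenhausen gave a general model for such problems \cite{wit75} and showed how a dynamic team can be turned into a static one \cite{wit88}. The book \cite{YuBa13} surveys the field.

Finding an optimal team policy is NP-hard in general \cite{PaTs86}. A natural heuristic lets each agent repeatedly play a best response to the others, but it can stop at a policy that is only person-by-person optimal. Saldi \cite{Sal20} showed that enough regularization removes this defect. Subtract a strongly convex penalty for each agent from the reward, and form a matrix $P$ that compares the oscillations of the reward with the convexity of the penalties. If the spaces are finite and $P$ has spectral radius less than one, then best responses converge to the optimal regularized policy \cite[Theorem 1]{Sal20}. This result has an asynchronous version and a version for Borel observations \cite[Theorems 2 and 3]{Sal20}.

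The proofs in \cite{Sal20} have four stages. (i) A Lipschitz bound for best responses is derived from the duality between strong convexity and smoothness \cite[Lemma 15]{Sha07} and a telescoping estimate for product measures. (ii) A fixed point is constructed by proving the $P$-contraction theorem \cite[13.1.2]{OrRh00}. (iii) Its optimality is deduced from a general existence theorem for teams \cite[Theorem 5.2]{Yuk20}. (iv) For asynchronous updates, a weight vector from \cite{Bau78} is used to build nested sets, and four properties of these sets are checked so that a theorem of Bertsekas \cite{Ber83} applies.

In this paper, we prove the three theorems, under their original hypotheses, without any of these auxiliary results. We use a single inequality: an agent at distance $d$ from its best response loses at least a constant times $d^2$. Two copies of it add up to a mixed second difference of the reward, in which all penalties cancel, and this replaces (i). Next, we begin with a maximizer of the reward. It is already a fixed point, so nothing has to be constructed or identified, and (ii) and (iii) disappear. Finally, one upper limit replaces (iv). For finite spaces we need only Jensen's inequality, the extreme value theorem, and the fact that $P^k\to0$. For Borel observations, where the policy space is no longer compact in norm, the same inequality shows that every maximizing sequence is Cauchy.

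The theorems and the statement of Proposition~\ref{key} are Saldi's, as is the use of the fact that optimal policies are fixed points. Our contribution is the shorter route, whose individual devices have precedents. Adding two optimality inequalities is classical in perturbation analysis \cite{BoSh00} and in the study of best responses in smooth convex games \cite{ScFaPaPa14}. The closest argument that we know is that of Bhattacharya, Pati, and Yang \cite[Section 3]{BhPaYa23} for two-block variational inference, where the penalty is entropy. They too start from a global optimizer, control a mixed difference, and obtain uniqueness from convergence. Changing one coordinate at a time and centering a function at its midrange are familiar from Dobrushin's uniqueness theory \cite[Chapter 8]{Geo11}. Upper limits are a standard way to remove delays; see \cite{FeJo21} for a treatment of asynchronous iterations through inequalities for real sequences. Our existence proof adapts the idea of Boyd and Wong \cite{BoWo68} that approximate fixed points of a contraction lie close together.

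The remaining sections are arranged as follows. Sections~\ref{unregularized} and \ref{regularized} recall the model. Section~\ref{bestresponse} contains the whole proof of the main theorem. Section~\ref{asy} treats asynchronous updates, Section~\ref{borel} treats Borel observations, and Section~\ref{conc} concludes.

\section{Unregularized Stochastic Team Model}\label{unregularized}

There are $N$ agents and a state $X$ with law $\rP$ on a Borel space. Agent~$i$ has a finite observation space $\sY_i$ and a finite action space $\sU_i$. It observes $Y_i\sim W_i(\cdot|X,U_1,\ldots,U_{i-1})$ and plays $U_i\sim\gamma_i(\cdot|Y_i)$. Its policy $\gamma_i$ is thus a map from $\sY_i$ to the set $\Delta_i$ of probability vectors on $\sU_i$. We write $\Gamma_i$ for the set of these maps, $\bGamma=\prod_i\Gamma_i$, and $\bgamma^{-j}=(\gamma_i)_{i\ne j}$. Given a measurable function $p\geq0$, the reward of $\bgamma\in\bGamma$ is $J(\bgamma)=E[p(X,{\bf Y},{\bf U})]$.

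Let $\pi_i$ be the uniform distribution on $\sY_i$, and let $f_i=|\sY_i|\,W_i$ be the density of $W_i$ with respect to $\pi_i$. Put
\begin{equation}\label{defr}
r(\by,\bu)\coloneqq\int p(x,\by,\bu)\prod_{i=1}^N f_i(y_i|x,u_1,\ldots,u_{i-1})\,\rP(dx),
\end{equation}
which is taken to be finite, as in \cite{Sal20}. Writing out the expectation gives the static reduction \cite{wit88}
\begin{equation}\label{defJ}
J(\bgamma)=\int\sum_{\bu}r(\by,\bu)\prod_{i=1}^N\gamma_i(u_i|y_i)\,\pi_i(dy_i).
\end{equation}
Integrals against $\pi_i$ are finite sums until Section~\ref{borel}.

Formula \eqref{defJ} extends $J$ to a multilinear function of arbitrary maps $h_i:\sY_i\to\R^{\sU_i}$. For such maps, let
$$
\|h_i\|_{L_1}\coloneqq\int\sum_{u_i}|h_i(u_i|y_i)|\,\pi_i(dy_i).
$$
Every policy has norm one. We denote by $\|\bgamma-\bxi\|$ the column vector with entries $\|\gamma_i-\xi_i\|_{L_1}$. Inequalities and limits of vectors are read entry by entry.

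\section{Regularized Stochastic Team Model}\label{regularized}

Agent~$i$ is given a regularizer $\Omega_i:\Delta_i\to\R$ that is $\rho_i$-strongly convex for the $l_1$-norm, where $\rho_i>0$. As in \cite{Sal20}, this means that $\Omega_i$ is convex and that
\begin{equation}\label{sc}
\Omega_i(\delta)\geq\Omega_i(a)+\langle g,\delta-a\rangle+\frac{\rho_i}{2}\|\delta-a\|_1^2
\end{equation}
for all $\delta\in\Delta_i$ whenever $g$ is a subgradient at $a$, that is, whenever $a$ maximizes $\langle g,\cdot\rangle-\Omega_i$ on $\Delta_i$. In particular, there is at most one such maximizer. To ensure that there is one, we adopt the usual convention that $\Omega_i$ is lower semicontinuous. In \cite{Sal20} the existence of best responses is taken for granted, and the Appendix shows that our convention loses no generality.

The regularized reward is
$$
J^{\reg}(\bgamma)\coloneqq J(\bgamma)-\sum_{i=1}^N\int\Omega_i(\gamma_i(y_i))\,\pi_i(dy_i).
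$$

\begin{definition}
A maximizer of $J^{\reg}$ on $\bGamma$ is called an \emph{optimal regularized team decision rule}.
\end{definition}

\section{Best Response Operator}\label{bestresponse}

In this section, we prove the main theorem. Fix $j$ and $\bgamma^{-j}$. Up to a term that does not depend on $\psi\in\Gamma_j$, the reward $J^{\reg}(\bgamma^{-j},\psi)$ equals
$$
\int\big[\langle G_j(y_j,\cdot),\psi(y_j)\rangle-\Omega_j(\psi(y_j))\big]\,\pi_j(dy_j),
$$
where
$$
G_j(y_j,u_j)\coloneqq\int\sum_{\bu^{-j}}r(\by,\bu)\prod_{i\ne j}\gamma_i(u_i|y_i)\,\pi_i(dy_i).
$$
The best response of Agent~$j$ is defined by
\begin{equation}\label{defB}
\rB_j(\bgamma^{-j})(y_j)\coloneqq\argmax_{\delta\in\Delta_j}\big[\langle G_j(y_j,\cdot),\delta\rangle-\Omega_j(\delta)\big],
\end{equation}
and the best response operator is $\rB(\bgamma)\coloneqq(\rB_j(\bgamma^{-j}))_{j=1}^N$.

Let $a=\rB_j(\bgamma^{-j})$ and $\psi\in\Gamma_j$. Apply \eqref{sc} at the point $a(y_j)$, with $g=G_j(y_j,\cdot)$ and $\delta=\psi(y_j)$, and average over $y_j$. By Jensen's inequality, we obtain the \emph{growth inequality}
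\begin{equation}\label{growth}
\frac{\rho_j}{2}\,\|a-\psi\|_{L_1}^2\leq J^{\reg}(\bgamma^{-j},a)-J^{\reg}(\bgamma^{-j},\psi).
\end{equation}

Following \cite{Sal20}, put
$$
\lambda_i(r)\coloneqq\sup_{\by,\bu^{-i}}\Big[\max_{u_i}r(\by,\bu)-\min_{u_i}r(\by,\bu)\Big],
$$
and let $P$ be the non-negative matrix with zero diagonal and entries $P(j,i)=\lambda_i(r)/(2\rho_j)$ for $i\ne j$.

\begin{proposition}\label{key}
For all $\bgamma,\bxi\in\bGamma$,
$$
\|\rB(\bgamma)-\rB(\bxi)\|\leq P\,\|\bgamma-\bxi\|.
$$
\end{proposition}

\begin{proof}
By the triangle inequality, we may assume that $\bgamma$ and $\bxi$ differ only in one component $i$. Then $\rB_i$ does not change. For $j\ne i$, let $a=\rB_j(\bgamma^{-j})$ and $b=\rB_j(\bxi^{-j})$. Add \eqref{growth} for $\bgamma^{-j}$, with $\psi=b$, to \eqref{growth} for $\bxi^{-j}$, with $\psi=a$. The regularizers cancel, and multilinearity leaves
$$
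\rho_j\|a-b\|_{L_1}^2\leq J\big(\bgamma^{-\{i,j\}},\,\gamma_i-\xi_i,\,a-b\big),
$$
where the two differences occupy positions $i$ and $j$. Since $\gamma_i-\xi_i$ sums to zero over $u_i$, the right side is unchanged when we subtract $\frac12(\max_{u_i}r+\min_{u_i}r)$ from $r$. After this subtraction, the kernel in \eqref{defJ} has absolute value at most $\lambda_i(r)/2$. As policies have norm one, it follows that
$$
\rho_j\|a-b\|_{L_1}^2\leq\frac{\lambda_i(r)}{2}\,\|\gamma_i-\xi_i\|_{L_1}\,\|a-b\|_{L_1}.
$$
Hence $\|a-b\|_{L_1}\leq P(j,i)\,\|\gamma_i-\xi_i\|_{L_1}$.
\end{proof}

\begin{assumption}\label{as1}
The matrix $P$ has spectral radius less than one; equivalently, $P^k\to0$.
\end{assumption}

We can now prove the main result, \cite[Theorem 1]{Sal20}.

\begin{theorem}\label{thm1}
Under Assumption~\ref{as1}, the operator $\rB$ has exactly one fixed point $\bgamma^*$, and $\bgamma^*$ is the unique optimal regularized team decision rule. For every $\bgamma^0\in\bGamma$, the iterates $\bgamma^{k+1}=\rB(\bgamma^k)$ satisfy $\|\bgamma^k-\bgamma^*\|\to0$.
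\end{theorem}

\begin{proof}
The upper semicontinuous function $J^{\reg}$ attains its maximum on the compact set $\bGamma$. Let $\bgamma^*$ be any maximizer. For $\bgamma=\bgamma^*$ and $\psi=\gamma_j^*$, the right side of \eqref{growth} is at most zero, so $\rB(\bgamma^*)=\bgamma^*$. Proposition~\ref{key} then gives
$$
\|\bgamma^k-\bgamma^*\|\leq P^k\,\|\bgamma^0-\bgamma^*\|\longrightarrow0.
$$
If $\bgamma^0$ is a fixed point, the iterates are constant, so $\bgamma^0=\bgamma^*$. Thus there is only one fixed point, and hence only one maximizer.
\end{proof}

\section{Asynchronous Iterative Algorithm}\label{asy}

In this section, we consider the algorithm of \cite{Ber83} in the form used in \cite{Sal20}. At time $t$, Agent~$j$ holds a profile $\bgamma^{(t)}(j)\in\bGamma$, made up of its own policy and its copies of the others' policies. The initial profiles are arbitrary and need not agree. An entry changes only in the following two ways.
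\begin{itemize}
\item[(1)] When Agent~$i$ transmits to Agent~$j\neq i$ at time $t$, the copy $\gamma_i^{(t)}(j)$ is set to $\gamma_i^{(t-1)}(i)$.
\item[(2)] When Agent~$j$ computes at time $t$, its policy $\gamma_j^{(t)}(j)$ is set to $\rB_j\big((\gamma_i^{(t-1)}(j))_{i\ne j}\big)$.
\end{itemize}

\begin{assumption}\label{as2}
Each agent computes infinitely often and transmits infinitely often to each other agent.
\end{assumption}

No bound on the time between these events is imposed. The next result is \cite[Theorem 2]{Sal20}.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{as1} and \ref{as2}, the agents' own policies $\gamma_j^{(t)}\coloneqq\gamma_j^{(t)}(j)$ satisfy $\|\bgamma^{(t)}-\bgamma^*\|\to0$.
\end{theorem}

\begin{proof}
Let $e=\limsup_t\|\bgamma^{(t)}-\bgamma^*\|\in[0,2]^N$. For large $t$, trace $\gamma_j^{(t)}$ back to the last computation of Agent~$j$, and trace each input of that computation back to the transmission that delivered it. This gives
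$$
\gamma_j^{(t)}=\rB_j\Big(\big(\gamma_i^{(\tau_{ji}(t))}\big)_{i\ne j}\Big),
$$
where $\tau_{ji}(t)\to\infty$ by Assumption~\ref{as2}. Since $\bgamma^*$ is a fixed point, Proposition~\ref{key} yields
$$
\|\gamma_j^{(t)}-\gamma_j^*\|_{L_1}\leq\sum_{i\ne j}P(j,i)\,\|\gamma_i^{(\tau_{ji}(t))}-\gamma_i^*\|_{L_1}.
$$
Taking upper limits, we get $e\leq Pe$. Hence $e\leq P^ke\to0$, and $e=0$.
\end{proof}

\section{Extension to Continuous Observation Spaces}\label{borel}

Now let the $\sY_i$ be Borel spaces, while the $\sU_i$ remain finite. We impose the condition used in \cite{Sal20}.
\begin{itemize}
\item[\textbf{(AC)}] Each channel $W_i$ has a jointly measurable density $f_i$ with respect to a fixed probability measure $\pi_i$ on $\sY_i$.
\end{itemize}
Then \eqref{defr} and \eqref{defJ} remain valid. Policies are measurable maps, identified when they agree $\pi_i$-almost everywhere. The following is \cite[Theorem 3]{Sal20}.

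\begin{theorem}\label{thm3}
Under \textbf{(AC)} and Assumption~\ref{as1}, the operator $\rB$ has exactly one fixed point $\bgamma^*$, and its iterates converge to $\bgamma^*$ from every initial policy. The policy $\bgamma^*$ is an optimal regularized team decision rule, and it is the only one if the optimal value is finite. If Assumption~\ref{as2} also holds, the asynchronous algorithm converges to $\bgamma^*$.
\end{theorem}

\begin{proof}
We first settle finiteness and measurability. Adding two copies of \eqref{sc} shows that the maximizers $a,a'$ belonging to $g,g'$ satisfy $\rho_j\|a-a'\|_1^2\leq\langle g-g',a-a'\rangle$. So the maximizer is continuous in $g$, and \eqref{defB} is measurable in $y_j$. If $N=1$, then $\rB$ is constant and maximizes the reward pointwise, and we are done. If $N\geq2$, every $\lambda_i(r)$ occurs in $P$ and is therefore finite. For a fixed action profile $\bu^0$, replace $r$ by $r(\by,\bu)-r(\by,\bu^0)$, which is bounded in absolute value by $\sum_i\lambda_i(r)$. This preserves $P$ and $\rB$ and shifts all rewards by one constant.\footnote{If this constant is infinite, every policy has infinite reward and is trivially optimal. In that case \eqref{defB} is to be read with the bounded kernel, which gives the same maximizer wherever the original $G_j$ is finite.} Each $\Omega_i$ is bounded too, above by convexity and below by lower semicontinuity.

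Sections~\ref{bestresponse} and \ref{asy} now apply word for word, except for the use of compactness to find a maximizer. To find one, choose $\bxi^n\in\bGamma$ with $J^{\reg}(\bxi^n)\to\sup J^{\reg}$. For $\bgamma=\bxi^n$ and $\psi=\xi_j^n$, the right side of \eqref{growth} is at most $\sup J^{\reg}-J^{\reg}(\bxi^n)$. Hence $\|\rB(\bxi^n)-\bxi^n\|\to0$, and Proposition~\ref{key} gives
\begin{align*}
e&\coloneqq\limsup_{m,n\to\infty}\|\bxi^m-\bxi^n\|\\
&\phantom{:}=\limsup_{m,n\to\infty}\|\rB(\bxi^m)-\rB(\bxi^n)\|\leq Pe.
\end{align*}
As before, $e=0$. Thus $(\bxi^n)$ is Cauchy in $L_1$, and a subsequence converges almost everywhere to a policy $\bgamma^*$. Bounded convergence for $J$ and Fatou's lemma for the regularizers give $J^{\reg}(\bgamma^*)\geq\sup J^{\reg}$.
\end{proof}

\section{Conclusion}\label{conc}

We derived the three convergence theorems of \cite{Sal20} from the growth inequality \eqref{growth}. Used twice, it bounds the change in a best response. Used at a maximizer, it supplies the fixed point. Used along a maximizing sequence, together with the spectral radius condition, it supplies the maximizer itself.

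\section*{Appendix}

We check that lower semicontinuity can be dropped, as long as the maxima in \eqref{defB} are attained, so that $\rB$ is defined. Let $\bar\Omega_j\leq\Omega_j$ be the lower semicontinuous envelope of $\Omega_j$, and let $a$ maximize $\langle g,\cdot\rangle-\Omega_j$. The right side of \eqref{sc} is continuous in $\delta$, so it is also a lower bound for $\bar\Omega_j$. Hence $\bar\Omega_j(a)=\Omega_j(a)$, and \eqref{sc} holds for $\bar\Omega_j$ with the same pair $(g,a)$.

Our proofs use \eqref{sc} only for such pairs. They therefore apply to the team with regularizers $\bar\Omega_j$, which has the same operator $\rB$. The reward of this team is at least $J^{\reg}$ everywhere, and the two agree at $\bgamma^*=\rB(\bgamma^*)$. So $\bgamma^*$ maximizes $J^{\reg}$, and every maximizer of $J^{\reg}$ also maximizes the modified reward. All conclusions thus carry over.

\end{document}
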